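\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[The optimal rate of network pricing]{Resource allocation in networks with many users and many links: the optimal rate of pricing from sampled reactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The links of a communication network are to be priced so that selfish users nearly maximize their total utility and nearly respect the capacities. The manager can only measure $T$ reactions of randomly drawn users to trial prices. For a network with $m$ links, Rokhlin \cite{Rokhlin} bounded the expected overload and the expected utility loss by $O(\sqrt m\,T^{-1/4})$, whatever the number of users.

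Under the same assumptions on the utilities we bound both quantities by $O(\sqrt{\ln(2\ell)/T})$, where $\ell\le m$ is the length of the longest route. The bound does not depend on the number of users, the number of links or the capacities, and no method can improve it by more than a constant factor. Our method asks each drawn user about two price vectors. With one question per user, as in \cite{Rokhlin}, we obtain the same bound multiplied by $\ln(2T)$, and we show that a factor growing with $T$ is then unavoidable.

\medskip
{\it Key words and phrases}: network utility maximization, duality, variance reduction, proximal point method, minimax rate

\section*{Introduction}

Let $N$ users share $m$ links with capacities $b^j>0$. The route of user $i$ is a nonzero vector $R_i\in\{0,1\}^m$, and these vectors are the columns of a matrix $R$. The network utility maximization problem of Kelly, Maulloo and Tan \cite{Kelly} is
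\begin{equation}\label{num}
u(x)=\sum_{i=1}^N u_i(x^i)\to\max,\qquad Rx\le b,\quad x\in\mathbb R^N_+.
\end{equation}
The manager does not assign the rates $x^i$. It posts link prices $\lambda\in\mathbb R^m_+$, to which user $i$ responds with the rate
\[
\overline x^i(\lambda)=\arg\max_{x\ge0}\bigl(u_i(x)-\langle R_i,\lambda\rangle x\bigr).
\]
Prices are judged by the overload $(R\overline x(\lambda)-b)^+$ and by the utility loss $u(x^*)-u(\overline x(\lambda))$, where $x^*$ solves (\ref{num}).

Dual gradient methods \cite{Low,Beck2014} use the responses of all users at each step. Rokhlin \cite{Rokhlin} replaced them by the response of one random user. His Theorem~1 bounds both errors, uniformly in $N$, by a quantity of order $\sqrt m\,T^{-1/4}$. Other randomized dual methods are studied in \cite{Ivanova} and, for general separable problems, in \cite{Dubois}. The latter paper constructs an $\varepsilon$-optimal allocation from $O(\varepsilon^{-2}+N\varepsilon^{-2/3})$ responses. In a related online model, Teng and Wang \cite{Teng} learn dual prices from a number of samples that is nearly linear in $m$.

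The best available estimates come from methods which make the gradient of a convex function small, applied to the dual of (\ref{num}). The recursive regularization of Allen-Zhu \cite{AllenZhu} leads to the order $T^{-1/2}\ln^{3/2}T$; see also \cite{Foster,LeeKim}. Lee and Kim \cite{LeeKim} recently reached $T^{-1/2}$ by evaluating each sample at two points. For a fixed network, therefore, the exponent $1/2$ follows from known results. However, these results are Euclidean, and the resulting bounds grow polynomially with $m$ and with the route length. The bound of \cite{Areces}, which needs no smoothness but uses whole sampled functions, also grows polynomially with the dimension. The non-Euclidean methods of \cite{DG,Pelleriti} use exact gradients.

We determine how the best possible error depends jointly on $T$ and on the size of the network. Suppose that every route has at most $\ell$ links. In section \ref{sec:main} we construct methods whose errors are of the orders
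\[
\sqrt{\frac{\ln(2\ell)}{T}}\qquad\text{and}\qquad \ln(2T)\sqrt{\frac{\ln(2\ell)}{T}}.
\]
The first method takes two reactions from each drawn user, and both count towards $T$. The second takes one reaction, exactly as in \cite{Rokhlin}. The estimates are uniform in $N$, $m$ and $b$. They control the expectation of the largest overload, whereas \cite{Rokhlin} treats each link separately. In particular, the network may have far more links than the sample ever touches. The examples of section \ref{sec:ex} show that the first order is optimal, even if the drawn users disclose their utility functions, and that it cannot be reached with one reaction per user.

\emph{Notation.} Superscripts denote components, $a^+=\max\{a,0\}$, $\one=(1,\dots,1)$, and $\mathbf e_j$ are the coordinate vectors. A prime denotes a gradient. The letters $C$ and $c$ stand for positive absolute constants. With $s=2\lceil\log_2(2\ell)\rceil$, we measure loads and prices in the mutually dual norms
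\[
\|w\|_*=\Bigl(\sum_{j=1}^m|w^j|^s\Bigr)^{1/s},\qquad
\|\lambda\|=\Bigl(\sum_{j=1}^m|\lambda^j|^{s/(s-1)}\Bigr)^{(s-1)/s}.
\]

\section{The main result}\label{sec:main}

Throughout the paper we impose the two conditions of \cite{Rokhlin}.

\begin{assumption}\label{as1}
Each $u_i$ is of class $C^2$ in a neighborhood of $\mathbb R_+$, with $u_i(0)=0$ and $0<u_i'(0)\le B$.
\end{assumption}

\begin{assumption}\label{as2}
There is $\sigma>0$ such that $u_i''\le-N\sigma$ on $\mathbb R_+$ for all $i$.
\end{assumption}

A \emph{method} knows $N$, $b$, $B$, $\sigma$ and $\ell$. It draws anonymous users $\xi_1,\xi_2,\dots$ independently and uniformly. A \emph{reaction} is a pair $(R_\xi,\overline x^\xi(\lambda))$, where the method chooses $\lambda\in\mathbb R^m_+$ using its earlier observations. A \emph{one-point} method takes one reaction per draw, and a \emph{two-point} method takes at most two. A method with \emph{budget} $T$ takes at most $T$ reactions in total and returns a price vector $\widehat\lambda$. We combine the two errors into the dimensionless quantity
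\[
\mathcal E(\lambda)=\max\Bigl\{\frac\sigma B\max_{j}\bigl((R\overline x(\lambda))^j-b^j\bigr)^+,\
\frac{\sigma}{B^2}\bigl(u(x^*)-u(\overline x(\lambda))\bigr)\Bigr\}.
\]
It does not change if $u_i(x)$, $b$, $\lambda$ are replaced by $\sigma B^{-2}u_i(Bx/\sigma)$, $\sigma b/B$, $\lambda/B$. Hence \emph{in all lemmas and proofs we take $B=\sigma=1$}.

Let $y_i(p)/N$ be the rate which user $i$ selects when the price of its route is $p\ge0$. We call $y_i$ the demand function. It vanishes for $p\ge u_i'(0)$ and satisfies $u_i'(y_i(p)/N)=p$ otherwise. Therefore
\begin{equation}\label{demand}
0\le y_i(p)\le(1-p)^+,\qquad 0\le y_i(p)-y_i(\tilde p)\le \tilde p-p\quad\text{for } p\le\tilde p.
\end{equation}
A reaction reveals the vector $G_\xi(\lambda)$, which is an unbiased estimate of the load $Y(\lambda)$:
\[
G_i(\lambda)=y_i(\langle R_i,\lambda\rangle)R_i,\qquad
Y(\lambda)=R\overline x(\lambda)=\frac1N\sum_{i=1}^NG_i(\lambda).
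\]
The dual objective $q(\lambda)=\max_{x\ge0}(u(x)+\langle\lambda,b-Rx\rangle)$ can be written as
\[
q(\lambda)=\langle b,\lambda\rangle+Q(\lambda),\qquad
Q(\lambda)=\frac1N\sum_{i=1}^N\int_{\langle R_i,\lambda\rangle}^\infty y_i(p)\,dp.
\]
The function $Q$ is convex, $Q'=-Y$ and $0\le Q\le1/2$.

Norms with a logarithmic exponent are a classical device \cite{NY}. We need the following facts about them (see \cite[Chapter 5]{Beck2017}). The gradient $J$ of $\frac12\|\cdot\|_*^2$ is odd and positively homogeneous, $\|J(w)\|=\|w\|_*$, $\langle J(w),w\rangle=\|w\|_*^2$, and
\begin{equation}\label{smooth}
\|w+d\|_*^2\le\|w\|_*^2+2\langle J(w),d\rangle+s\|d\|_*^2.
\end{equation}
The function $\frac12\|\cdot\|^2$ is $(1/s)$-strongly convex with respect to $\|\cdot\|$, and its gradient is $J^{-1}$. For martingale differences $\zeta_t$, repeated use of (\ref{smooth}) gives
\begin{equation}\label{mart}
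\E\Bigl\|\sum_t\zeta_t\Bigr\|_*^2\le s\sum_t\E\|\zeta_t\|_*^2.
\end{equation}

\begin{lemma}\label{lem:basic}
For all $\lambda,\mu\in\mathbb R^m_+$ and all $i$,
\begin{gather}
\|G_i(\lambda)\|_*^2\le2,\qquad 0\le\langle G_i(\lambda),\lambda\rangle\le1/4,\label{bounded}\\
\|G_i(\lambda)-G_i(\mu)\|_*^2\le2\langle G_i(\lambda)-G_i(\mu),\mu-\lambda\rangle,\label{coco}\\
Q(\mu)\le Q(\lambda)-\langle Y(\lambda),\mu-\lambda\rangle+\|\mu-\lambda\|^2,\label{descent}\\
\mathcal E(\lambda)\le\Gamma(\lambda):=\max\bigl\{0,\ \max_j(Y^j(\lambda)-b^j),\ \langle\lambda,b-Y(\lambda)\rangle\bigr\}.\label{cert}
\end{gather}
Moreover, $\Gamma(0)\le1$.
\end{lemma}
\begin{proof}
The choice of $s$ gives $\|R_i\|_*^2\le\ell^{2/s}\le2$. By (\ref{demand}) we have $y_i\le1$, $py_i(p)\le1/4$ and
\[
(y_i(p)-y_i(\tilde p))^2\le(y_i(p)-y_i(\tilde p))(\tilde p-p).
\]
This proves (\ref{bounded}), (\ref{coco}) and $\Gamma(0)\le1$. Since $y_i$ is $1$-Lipschitz, the first order Taylor remainder of the $i$-th integral in $Q$ is at most $\frac12\langle R_i,\mu-\lambda\rangle^2\le\|\mu-\lambda\|^2$. This is (\ref{descent}). Finally, (\ref{cert}) follows from weak duality:
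\[
u(x^*)\le q(\lambda)=u(\overline x(\lambda))+\langle\lambda,b-Y(\lambda)\rangle.\qedhere
\]
\end{proof}

The quantity $\Gamma$ can be estimated from reactions. For this reason it is enough to make it small with a fixed probability.

\begin{lemma}\label{lem:test}
Let $a\ge\sqrt s$. Suppose that for every $1\le n\le T$ there is a one-point (two-point) method with budget $n$ whose output satisfies $\Gamma\le a/\sqrt n$ with probability at least $7/8$. Then there is a one-point (two-point) method with budget $T$ such that $\E\,\Gamma(\widehat\lambda)\le Ca/\sqrt T$.
\end{lemma}
\begin{proof}
Put $n_k=\lfloor2^{-k-1}T\rfloor$ for $k\ge1$, and let $K\ge0$ be the number of nonzero $n_k$. In trial $k\le K$ run the given method with budget $n_k$, obtaining $\lambda$. Then average $G_\xi(\lambda)$ over $n_k$ new draws, and let $\widehat\Gamma$ be the result of substituting this average for $Y(\lambda)$ in (\ref{cert}). If $\widehat\Gamma\le33a/\sqrt{n_k}$, stop and return $\lambda$. If no trial stops, return $0$. At most $2\sum_kn_k\le T$ reactions are used.

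By (\ref{mart}) and (\ref{bounded}), conditionally on everything that precedes the new draws,
\[
\E|\widehat\Gamma-\Gamma(\lambda)|\le\sqrt{\frac{8s}{n_k}}+\frac1{4\sqrt{n_k}}\le\frac{4a}{\sqrt{n_k}}.
\]
By Markov's inequality, a trial fails to stop with conditional probability at most $1/8+1/8$. If it stops, then $\Gamma(\lambda)\le33a/\sqrt{n_k}+|\widehat\Gamma-\Gamma(\lambda)|$. Thus
\[
\E\,\Gamma(\widehat\lambda)\le\sum_{k=1}^K4^{1-k}\frac{37a}{\sqrt{n_k}}+4^{-K}.
\]
It remains to note that $n_k\ge2^{-k-2}T$ for $k\le K$, and that $2^{-K}\le4/T$.
\end{proof}

Optimal prices admit no bound in norm that is uniform in $m$ and $b$. So our analysis will use the values of the dual objective in place of the distance to its minimizer. We also enlarge the capacities slightly. For a parameter $\varepsilon>0$ put
\[
\tilde b=b+\varepsilon\one,\qquad F(\lambda)=\langle\tilde b,\lambda\rangle+Q(\lambda),\qquad
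\Lambda=\{\lambda\in\mathbb R_+^m:\langle\tilde b,\lambda\rangle\le1\}.
\]
Then $0\le F\le3/2$ on $\Lambda$. Let
$\mathcal N(\lambda)=\{\nu:\langle\nu,\mu-\lambda\rangle\le0\text{ for all }\mu\in\Lambda\}$
be the normal cone.

The two-point method keeps a running estimate $z_t$ of the load. It starts at time $t=s$ from $\lambda_s=0$ and $z_s=s^{-1}\sum_{t=1}^sG_{\xi_t}(0)$. With the constant step $\eta=1/(500s)$, it iterates
\begin{align}
\lambda_{t+1}&=\arg\min_{\lambda\in\Lambda}\Bigl(\langle\tilde b-z_t,\lambda\rangle+\frac1{2\eta}\|\lambda-\lambda_t\|^2\Bigr),\label{step}\\
z_{t+1}&=G_{\xi_{t+1}}(\lambda_{t+1})+\frac t{t+1}\bigl(z_t-G_{\xi_{t+1}}(\lambda_t)\bigr).\label{storm}
\end{align}
Formula (\ref{storm}) is the recursive estimator of \cite{STORM} with the weights of \cite{ROOT}. The use of cocoercivity (\ref{coco}) to control the increments of such an estimator comes from the Euclidean analysis in \cite{SARAH}. A convex function of the gradient serves as a potential for deterministic non-Euclidean descent in \cite{Maddison}. We combine these ideas in three inequalities which together bound the noise, the residual and the movement of prices.

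\begin{lemma}\label{lem:two}
Let $n\ge s$ and $\varepsilon=1632\sqrt{s/n}$. With probability at least $7/8$, the iterate $\lambda_n$ of (\ref{step}), (\ref{storm}) satisfies
\[
Y(\lambda_n)\le b+\tfrac32\varepsilon\one,\qquad\langle\lambda_n,b-Y(\lambda_n)\rangle\le0.
\]
\end{lemma}
\begin{proof}
Let $\E_t$ be the expectation given $\xi_1,\dots,\xi_t$. These variables determine $\lambda_{t+1}$. Put $\Delta_t=\lambda_{t+1}-\lambda_t$. The optimality condition for (\ref{step}) provides $\nu_{t+1}\in\mathcal N(\lambda_{t+1})$ such that
\[
\Delta_t=-\eta J(w_t),\qquad w_t:=\tilde b-z_t+\nu_{t+1}.
\]
Set $\nu_s=-\tilde b\in\mathcal N(0)$ and $r_t=\tilde b-z_t+\nu_t$. Then $\|r_s\|_*^2=\|z_s\|_*^2\le2$. Since $\langle\nu_t,\Delta_t\rangle\le0\le\langle\nu_{t+1},\Delta_t\rangle$, we have
\begin{equation}\label{chain}
\langle r_t,\Delta_t\rangle\le\langle\tilde b-z_t,\Delta_t\rangle\le\langle w_t,\Delta_t\rangle=-\eta\|w_t\|_*^2.
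\end{equation}
As $\|\Delta_t\|=\eta\|w_t\|_*$, it follows that $\|w_t\|_*\le\|r_t\|_*$. Introduce the vectors
\begin{gather*}
e_t=z_t-Y(\lambda_t),\qquad\zeta_t=G_{\xi_{t+1}}(\lambda_t)-Y(\lambda_t),\\
d_t=G_{\xi_{t+1}}(\lambda_t)-G_{\xi_{t+1}}(\lambda_{t+1}).
\end{gather*}
Then $\E_t\zeta_t=0$, $\|\zeta_t\|_*^2\le8$, and (\ref{storm}) reads
\begin{equation}\label{zrec}
z_{t+1}=z_t-d_t+\frac{\zeta_t-e_t}{t+1}.
\end{equation}
For $k\ge s$ we estimate the three sums
\[
H_k=\sum_{t=s}^{k-1}t\,\E\|e_t\|_*^2,\quad
W_k=\sum_{t=s}^{k-1}t\,\E\|w_t\|_*^2,\quad
D_k=\sum_{t=s}^{k-1}(t+1)^2\,\E\|d_t\|_*^2.
\]

\emph{The estimation error.} Since $Y(\lambda_{t+1})=Y(\lambda_t)-\E_td_t$, formula (\ref{zrec}) gives
\[
(t+1)e_{t+1}=te_t+\zeta_t-(t+1)(d_t-\E_td_t).
\]
So $te_t$ is a martingale, and the mean squared norm of this increment is at most $16+8(t+1)^2\E\|d_t\|_*^2$. The initial value $se_s$ is a sum of $s$ independent centered vectors with squared norms at most $8$. By (\ref{mart}),
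\begin{equation}\label{I}
k^2\,\E\|e_k\|_*^2\le16sk+8sD_k.
\end{equation}

\emph{The residual.} By (\ref{zrec}), $r_{t+1}=w_t+d_t+(e_t-\zeta_t)/(t+1)$. By (\ref{coco}),
\[
2\langle J(w_t),d_t\rangle=-\frac2\eta\langle\Delta_t,d_t\rangle\le-500s\|d_t\|_*^2.
\]
Also $\E\langle J(w_t),\zeta_t\rangle=0$ and $2\langle J(w_t),e_t\rangle\le\|w_t\|_*^2+\|e_t\|_*^2$. Applying (\ref{smooth}) at the point $w_t$, we get
\[
\E\|r_{t+1}\|_*^2+497s\,\E\|d_t\|_*^2\le\E\|w_t\|_*^2+\frac{\E\|w_t\|_*^2+\E\|e_t\|_*^2}{t+1}+\frac{3s(\E\|e_t\|_*^2+8)}{(t+1)^2}.
\]
Multiply this by $(t+1)^2$. Since $t\ge s\ge2$ and $\|w_t\|_*\le\|r_t\|_*$, the right-hand side becomes at most
\[
t^2\,\E\|r_t\|_*^2+4t\,\E\|w_t\|_*^2+5t\,\E\|e_t\|_*^2+24s.
\]
Summation over $t$ yields
\begin{equation}\label{II}
k^2\,\E\|r_k\|_*^2+497sD_k\le24sk+4W_k+5H_k.
\end{equation}

\emph{The movement of prices.} We have $F'(\lambda_t)=\tilde b-z_t+e_t$. By (\ref{descent}), (\ref{chain}) and $\eta\le1/4$,
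\begin{align*}
F(\lambda_{t+1})-F(\lambda_t)&\le-\eta\|w_t\|_*^2+\eta\|w_t\|_*\|e_t\|_*+\eta^2\|w_t\|_*^2\\
&\le-\frac\eta2\|w_t\|_*^2+\eta\|e_t\|_*^2.
\end{align*}
Since $0\le F\le3/2$ on $\Lambda$, summation by parts shows that $\sum_{t=s}^{k-1}t(F(\lambda_t)-F(\lambda_{t+1}))\le3k/2$. Hence
\begin{equation}\label{III}
W_k\le1500sk+2H_k.
\end{equation}

Substitute (\ref{III}) into (\ref{II}), and the result into (\ref{I}):
\begin{gather*}
k^2\,\E\|r_k\|_*^2+497sD_k\le6024sk+13H_k,\\
k^2\,\E\|e_k\|_*^2\le113sk+0.21H_k.
\end{gather*}
The sum $H_k$ involves only the indices $t<k$. So the second inequality gives $k\,\E\|e_k\|_*^2\le150s$ by induction on $k$. The first one then gives $k\,\E\|r_k\|_*^2\le7974s$. Thus the vector
\[
h=\tilde b-Y(\lambda_n)+\nu_n=r_n+e_n
\]
satisfies $\E\|h\|_*\le102\sqrt{s/n}=\varepsilon/16$. With probability at least $7/8$ we have $|h^j|\le\varepsilon/2$ for all $j$.

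Suppose that this event occurs. Since $0\in\Lambda$, we have $\langle\nu_n,\lambda_n\rangle\ge0$, and therefore
\[
\langle\tilde b-Y(\lambda_n),\lambda_n\rangle\le\frac\varepsilon2\langle\one,\lambda_n\rangle\le\frac12\langle\tilde b,\lambda_n\rangle.
\]
The first inequality implies $\langle b-Y(\lambda_n),\lambda_n\rangle\le0$. The two together, with (\ref{bounded}), imply $\langle\tilde b,\lambda_n\rangle\le2\langle Y(\lambda_n),\lambda_n\rangle\le1/2$. So each coordinate of $\lambda_n$ can be increased without leaving $\Lambda$, which forces $\nu_n\le0$. Consequently $Y(\lambda_n)-b=\varepsilon\one+\nu_n-h\le\frac32\varepsilon\one$.
\end{proof}

A one-point method cannot use (\ref{storm}). Instead it will solve a sequence of proximal problems. For a single problem we use a weighted form of regularized dual averaging \cite{Xiao}. We include the standard proof, since it matters here that the size of $\tilde b$ does not enter the bound.

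\begin{lemma}\label{lem:rda}
Let $\mu\in\mathbb R^m_+$, $\tau>0$ and $\Phi(\lambda)=F(\lambda)+\|\lambda-\mu\|^2/(2\tau)$. There is a one-point method with budget $n$ whose output $\overline\lambda$ satisfies
\[
\E\,\Phi(\overline\lambda)-\min_{\mathbb R^m_+}\Phi\le4s\tau/n.
\]
\end{lemma}
\begin{proof}
The function $f=\Phi-Q$ is known to the method and is $1/(s\tau)$-strongly convex. With $A_t=t(t+1)/2$, define recursively
\[
\Psi_t(\lambda)=A_tf(\lambda)-\sum_{k<t}k\langle g_k,\lambda\rangle,\qquad
\lambda_t=\arg\min_{\mathbb R^m_+}\Psi_t,\qquad g_t=G_{\xi_t}(\lambda_t),
\]
and let $\overline\lambda=A_n^{-1}\sum_{t=1}^nt\lambda_t$. Put $M_0=0$ and $M_t=\min_{\lambda\ge0}(\Psi_t(\lambda)-t\langle g_t,\lambda\rangle)$. By strong convexity and (\ref{bounded}),
\begin{align*}
M_t&\ge\Psi_t(\lambda_t)-t\langle g_t,\lambda_t\rangle+\min_{r\ge0}\Bigl(\frac{A_tr^2}{2s\tau}-\sqrt2\,tr\Bigr)\\
&\ge M_{t-1}+t\bigl(f(\lambda_t)-\langle g_t,\lambda_t\rangle\bigr)-2s\tau.
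\end{align*}
Let $\pi$ minimize $\Phi$ on $\mathbb R^m_+$. Since $M_n\le\sum_{t=1}^nt(f(\pi)-\langle g_t,\pi\rangle)$, we obtain
\[
\sum_{t=1}^nt\bigl(f(\lambda_t)-f(\pi)-\langle g_t,\lambda_t-\pi\rangle\bigr)\le2s\tau n.
\]
Here $-\E\langle g_t,\lambda_t-\pi\rangle=\E\langle Q'(\lambda_t),\lambda_t-\pi\rangle\ge\E\,Q(\lambda_t)-Q(\pi)$. Take expectations, divide by $A_n$ and use the convexity of $\Phi$.
\end{proof}

We now run the inexact proximal point method \cite{Rockafellar} and double the regularization at each stage, as in \cite{AllenZhu}. Fix integers $K,n\ge1$ and put $\mu_0=0$. For $k=1,\dots,K$ let $\mu_k$ be the output of Lemma \ref{lem:rda} for the center $\mu_{k-1}$, the parameter $\tau_k=2^{K-k}$ and $n$ new draws. The point of the next proof is that the errors of the stages add up in squares, although the norm is not Euclidean.

\begin{lemma}\label{lem:one}
Let $2^K\ge n$ and $\varepsilon=16\sqrt{sK/n}\le1/2$. Then $\Gamma(\mu_K)\le4\varepsilon$ with probability at least $7/8$.
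\end{lemma}
\begin{proof}
Let $\Phi_k$ be the objective of stage $k$, and let $\pi_k$ be its minimizer on $\mathbb R^m_+$. Put
\[
\delta_k=\Phi_k(\mu_k)-\Phi_k(\pi_k),\qquad v_k=J^{-1}\Bigl(\frac{\mu_{k-1}-\pi_k}{\tau_k}\Bigr),\qquad\rho_k=\|v_k\|_*.
\]
Then $\|\mu_{k-1}-\pi_k\|=\tau_k\rho_k$ and $\langle v_k,\mu_{k-1}-\pi_k\rangle=\tau_k\rho_k^2$. The convex function $\Phi_k-F$ has the gradient $-v_k$ at $\pi_k$. The optimality of $\pi_k$ and the definition of $\delta_k$ therefore give
\begin{gather}
F(\lambda)\ge F(\pi_k)+\langle v_k,\lambda-\pi_k\rangle,\qquad\lambda\in\mathbb R^m_+,\label{subgr}\\
F(\mu_k)\le F(\pi_k)+\langle v_k,\mu_k-\pi_k\rangle+\delta_k.\nonumber
\end{gather}
Subtracting, we find that
\begin{equation}\label{almost}
F(\mu_k)\le F(\lambda)+\rho_k\|\lambda-\mu_k\|+\delta_k,\qquad\lambda\in\mathbb R^m_+.
\end{equation}
This also holds for $k=0$ with $\rho_0=0$ and $\delta_0=1/2$, because $F\ge0$ and $F(0)\le1/2$.

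Apply (\ref{subgr}) with $\lambda=\mu_{k-1}$, and then (\ref{almost}) for the index $k-1$ with $\lambda=\pi_k$:
\[
\tau_k\rho_k^2\le F(\mu_{k-1})-F(\pi_k)\le\tau_k\rho_{k-1}\rho_k+\delta_{k-1}.
\]
It follows that $\rho_k^2\le\rho_{k-1}^2+2\delta_{k-1}/\tau_k$. By Lemma \ref{lem:rda},
\[
\E\rho_K^2\le2^{1-K}+\frac{16s(K-1)}n\le\frac{\varepsilon^2}{16},\qquad
\E\delta_K\le\frac{4s}n\le\frac{\varepsilon^2}{64}.
\]
So with probability at least $7/8$ the point $\mu=\mu_K$ satisfies
\begin{equation}\label{final}
F(\mu)\le F(\lambda)+\varepsilon\|\lambda-\mu\|+\varepsilon^2,\qquad\lambda\in\mathbb R^m_+.
\end{equation}

For $\lambda=\mu+\varepsilon\mathbf e_j$, inequalities (\ref{final}) and (\ref{descent}) give $0\le\varepsilon(\tilde b^j-Y^j(\mu))+3\varepsilon^2$. That is, $Y^j(\mu)-b^j\le4\varepsilon$. Next take $\lambda=(1-\varepsilon)\mu$. For every $p\ge0$,
\[
\int_{(1-\varepsilon)p}^py_i(\tilde p)\,d\tilde p\le\varepsilon p\,y_i(p)+2\varepsilon^2.
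\]
For $p\le2$ this follows from the Lipschitz property, and for $p>2$ the integral vanishes. Hence (\ref{final}) gives
\[
0\le-\varepsilon\langle\tilde b-Y(\mu),\mu\rangle+\varepsilon^2\|\mu\|+3\varepsilon^2.
\]
Since $\|\mu\|\le\langle\one,\mu\rangle$, we conclude that $\langle b-Y(\mu),\mu\rangle\le3\varepsilon$.
\end{proof}

We can now state the main theorem, returning to general $B$ and $\sigma$.

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ with the following property. Let Assumptions \ref{as1} and \ref{as2} hold, let every route have at most $\ell$ links, and let $N$, $m$, $b$ and $T\ge1$ be arbitrary.

\textup{(a)} There is a two-point method with budget $T$ for which
\begin{align}
\E\max_{1\le j\le m}\Bigl(\sum_{i=1}^NR_i^j\overline x^i(\widehat\lambda)-b^j\Bigr)^+&\le C\frac B\sigma\sqrt{\frac{\ln(2\ell)}T},\label{main1}\\
\E\bigl(u(x^*)-u(\overline x(\widehat\lambda))\bigr)^+&\le C\frac{B^2}\sigma\sqrt{\frac{\ln(2\ell)}T}.\label{main2}
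\end{align}

\textup{(b)} There is a one-point method with budget $T$ for which (\ref{main1}) and (\ref{main2}) hold with $C\ln(2T)$ in place of $C$.
\end{theorem}
\begin{proof}
We check the hypothesis of Lemma \ref{lem:test} for each budget $n'\le T$.

(a) If $n'\ge2s$, use Lemma \ref{lem:two} with $n=\lfloor n'/2\rfloor\ge n'/3$. This takes at most $2n\le n'$ reactions. If $n'<2s$, return $0$ and recall that $\Gamma(0)\le1$. In both cases the hypothesis holds with $a=4300\sqrt s$.

(b) Let $K=\lceil\log_2(2T)\rceil$. If $n'<K$, return $0$. Otherwise put $n=\lfloor n'/K\rfloor\ge n'/(2K)$ and $\varepsilon=16\sqrt{sK/n}$. If $\varepsilon\le1/2$, use Lemma \ref{lem:one}. If $\varepsilon>1/2$, return $0$, for which $\Gamma(0)\le4\varepsilon$. In all cases the hypothesis holds with $a=91K\sqrt s$.

Both assertions now follow from Lemma \ref{lem:test} and (\ref{cert}).
\end{proof}

Let us compare these estimates with the earlier ones, taking $B=\sigma=1$. For any choice of the step constant, the right-hand sides in \cite[Theorem 1]{Rokhlin} are at least $\sqrt m\,T^{-1/4}$. To guarantee accuracy $\varepsilon$ they require at least $m^2\varepsilon^{-4}$ reactions. Part (a) requires $O(\varepsilon^{-2}\ln(2\ell))$.

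In the Euclidean norm, the maps $G_i$ are $\ell$-Lipschitz, their variance is at most $\ell$, and optimal prices have norm at most $\sqrt m$. With these values, Theorem 4.1 and Corollary 6.2 of \cite{LeeKim} bound the Euclidean residual of the dual problem by
\[
O\bigl(\ell\sqrt{m/T}\bigr)\qquad\text{and}\qquad O\Bigl(\ell\sqrt m/T+\sqrt{\ell\ln^3T/T}\Bigr)
\]
for two-point and one-point methods respectively. This residual bounds the overload. To bound the utility loss through (\ref{cert}), it must be multiplied by the Euclidean norm of the prices, which can be of order $\sqrt m$. Theorem \ref{th:upper} removes $m$ and replaces the powers of $\ell$ by $\sqrt{\ln(2\ell)}$. In the one-point case it also lowers the power of $\ln T$.

Unlike the scheme of \cite{Rokhlin}, our methods need some coordination between the links. For instance, the optimality conditions for (\ref{step}) give
\[
\lambda_{t+1}^j=\bigl(\lambda_t^j+\alpha_t(z_t^j-\beta_t\tilde b^j)^{s-1}\bigr)^+,
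\]
where the two numbers $\alpha_t\ge0$ and $\beta_t\ge1$ are common to all links. The test in Lemma \ref{lem:test} is also global.

\section{Examples}\label{sec:ex}

\begin{example}
Let $u_i(x)=a_ix-N\sigma x^2/2$ with a common known $\sigma$, as in the experiments of \cite{Rokhlin}. The reaction $\overline x^i(0)=a_i/(N\sigma)$ determines $u_i$, so all other reactions of this user can be computed. For these utilities (\ref{main1}) and (\ref{main2}) are therefore attained by a one-point method.
\end{example}

The next two examples give lower bounds. We prove them for the weaker criterion used in \cite{Rokhlin}:
\[
\mathcal E_0=\max\Bigl\{\frac\sigma B\max_j\E\bigl((R\overline x(\widehat\lambda))^j-b^j\bigr)^+,\
\frac\sigma{B^2}\bigl(u(x^*)-\E\,u(\overline x(\widehat\lambda))\bigr)\Bigr\}\le\E\,\mathcal E(\widehat\lambda).
\]
Again let $B=\sigma=1$. Any $y\in C^1[0,1]$ with $y(1)=0$ and $-1\le y'<0$, extended by zero for $p>1$, is the demand function of a user satisfying Assumptions \ref{as1} and \ref{as2}. Indeed, put $u_i(0)=0$ and $u_i'(x)=y^{-1}(Nx)$ on $[0,y(0)/N]$, and continue $u_i''$ by its boundary values. Both examples use the profile
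\[
\omega(p)=1-\frac{\varepsilon p}{10}-4\Bigl(1-\frac\varepsilon{10}\Bigr)\bigl((p-1/2)^+\bigr)^2,\qquad p\in[0,1],
\]
where $0<\varepsilon\le1$. It satisfies $\omega(0)=1$, $\omega(1/2)=1-\varepsilon/20$, $\omega(1)=0$ and $-4\le\omega'<0$.

\begin{example}\label{ex:long}
Here the manager has to decide whether one of $\ell$ links is slightly overloaded. Let $M=\lceil\sqrt{T/\ln(1+\ell)}\,\rceil$ and $\varepsilon=1/M$. The links $1,\dots,\ell$ have capacity $1/8$, and the link $\ell+1$ has capacity $1$. All users have the demand function $y=\omega/4$. A user of type $r\in\{0,1\}^\ell$ crosses the links $j\le\ell$ with $r^j=1$; if $r=0$, it crosses only the link $\ell+1$. For $N$ divisible by $2^\ell M$, consider $\ell+1$ populations with the type frequencies
\[
P_0(r)=2^{-\ell},\qquad P_j(r)=2^{-\ell}\bigl(1+\varepsilon(2r^j-1)\bigr),\quad j=1,\dots,\ell.
\]
Given $\lambda$, let $p_r$ be the route price of type $r$, and put
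\[
S(\lambda)=\sum_rP_0(r)\bigl(1/4-y(p_r)\bigr).
\]
All terms of this sum are nonnegative.

In population $0$ the allocation $\overline x(0)$ is feasible, hence optimal. Marginal utilities are nonnegative up to the rate $y(0)/N$. They are at least $1/2$ up to the rate $y(1/2)/N$, where $y(1/2)=1/4-\varepsilon/80$. Therefore
\[
u(x^*)-u(\overline x(\lambda))\ge\tfrac12\bigl(S(\lambda)-\varepsilon/80\bigr)^+.
\]
In population $j\ge1$ we have $Y^j(0)=(1+\varepsilon)/8$ and $P_j\le2P_0$, so
\[
Y^j(\lambda)-b^j\ge\varepsilon/8-2S(\lambda).
\]
Let $A=\{S(\widehat\lambda)\ge\varepsilon/32\}$. On $A$, the utility loss in population $0$ is at least $\varepsilon/110$. Outside $A$, the overload of link $j$ in population $j$ is at least $\varepsilon/16$.

A method that draws at most $T$ users learns no more than their types. Their law is $P_j^{\otimes T}$ in population $j$. Let $\overline P=\ell^{-1}\sum_{j=1}^\ell P_j^{\otimes T}$. For $j,k\ge1$ the sum $\sum_rP_j(r)P_k(r)/P_0(r)$ equals $1+\varepsilon^2$ if $j=k$, and $1$ otherwise. Hence
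\[
\chi^2(\overline P,P_0^{\otimes T})=\frac{(1+\varepsilon^2)^T-1}\ell\le1.
\]
By the Cauchy--Schwarz inequality, the total variation distance between these laws is at most $1/2$. So either $A$ has probability at least $1/4$ in population $0$, or its complement has probability at least $1/4$ in some population $j\ge1$. In that population
\[
\mathcal E_0\ge\frac\varepsilon{440}\ge\frac1{880}\min\Bigl\{1,\sqrt{\frac{\ln(1+\ell)}T}\Bigr\}.
\]
\end{example}

\begin{example}\label{ex:one}
Here there is a single link, and a one-point method has to perform a noisy binary search. This idea is due to Foster et al.\ \cite{Foster}, who used it for gradient norms. We realize it by a finite population of users and for the criterion $\mathcal E_0$.

Let $T\ge2^{16}$, $M=\lceil\sqrt{T/\ln T}\,\rceil$, $\varepsilon=1/(4M)$ and $b=3/20$. Split $[1/4,1/2)$ into disjoint intervals $I_1,\dots,I_M$ of length $\varepsilon$. Let $\phi_\theta$ be a nonincreasing $C^1$ function with $|\phi_\theta'|\le4/\varepsilon$, equal to $1$ to the left of $I_\theta$ and to $-1$ to the right of it. Choose $\theta\in\{1,\dots,M\}$ and $a_1,\dots,a_N\in[0,1]$ independently and uniformly, and put
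\[
y_i(p)=\frac{\omega(p)}{10}\bigl(1+a_i+\varepsilon\phi_\theta(p)a_i(1-a_i)\bigr),\qquad p\in[0,1].
\]
The second factor lies in $[1,2]$, and its derivative lies in $[-1,0]$. Thus $-9/10\le y_i'<0$, and these are admissible demand functions.

The mean of $y_i(p)$ over $a_i$ is $\omega(p)(3/2+\varepsilon\phi_\theta(p)/6)/10$. It is at least $b+\varepsilon/150$ to the left of $I_\theta$ and at most $b-\varepsilon/60$ to the right of it. Let $\Omega_N$ be the event that $Y$ differs from this mean by at most $\varepsilon/300$ for all $p$. The law of large numbers for $a_i$ and $a_i(1-a_i)$ gives $\mathsf P(\Omega_N)\to1$. On $\Omega_N$ the minimizer $\lambda^*$ of $q$ is at least $1/4$, and $|Y(\lambda)-b|\ge\varepsilon/300$ for $\lambda\notin I_\theta$.

For every population we have $\lambda^*\le1$ and, by strong duality,
\[
u(x^*)=q(\lambda^*)\ge u(\overline x(\lambda))+\lambda^*(b-Y(\lambda)).
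\]
Consequently
\begin{equation}\label{loss}
u(x^*)-u(\overline x(\lambda))+2(Y(\lambda)-b)^+\ge\lambda^*|Y(\lambda)-b|\ge0.
\end{equation}

Suppose first that every draw produces a new uniform parameter $a$. A reaction at a price $p\ge1$ is zero. A reaction at $p<1$ is equivalent to observing $a+\gamma a(1-a)$, where $\gamma=\varepsilon\phi_\theta(p)$. This expression is an increasing bijection of $[0,1]$. The Kullback--Leibler divergence of its law from the uniform one equals
\[
-\int_0^1\ln\bigl(1+\gamma(1-2a)\bigr)\,da\le\varepsilon^2.
\]
By the chain rule, for each $\theta$ the law of all $T$ observations has divergence at most $T\varepsilon^2\le(\ln T)/16$ from the law obtained with $\phi_\theta$ replaced by $0$. The mutual information between $\theta$ and the observations obeys the same bound. Since $\ln M\ge(\ln T)/4$, Fano's inequality gives
\[
\mathsf P(\widehat\lambda\in I_\theta)\le\frac{(\ln T)/16+\ln2}{\ln M}\le\frac12.
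\]

The actual experiment can be coupled with this one so that they agree unless some user is drawn twice. That has probability at most $T^2/N$. So, for all $N$ above a threshold depending only on $T$, the event $\Omega_N\cap\{\widehat\lambda\notin I_\theta\}$ has probability at least $1/4$. The expectation of the left-hand side of (\ref{loss}) at $\widehat\lambda$ is then at least $\varepsilon/4800$. The same holds for some fixed values of $\theta,a_1,\dots,a_N$, and for this population
\[
\mathcal E_0\ge\frac\varepsilon{14400}\ge c\sqrt{\frac{\ln T}T}.
\]
A method with a smaller budget is also a method with budget $2^{16}$. Thus the restriction on $T$ affects only the constant.
\end{example}

Examples \ref{ex:long} and \ref{ex:one} prove the following converse to Theorem \ref{th:upper}.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that for all $\ell,T\ge1$ the following holds for arbitrarily large values of $N$, within the class of problems satisfying Assumptions \ref{as1} and \ref{as2}.

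\textup{(a)} Consider any method that draws at most $T$ users, even one that learns their routes and utility functions completely. On some problem with $\ell+1$ links and routes of length at most $\ell$, it has
\[
\mathcal E_0\ge c\min\bigl\{1,\sqrt{\ln(2\ell)/T}\bigr\}.
\]

\textup{(b)} Every one-point method with budget $T$ has $\mathcal E_0\ge c\sqrt{\ln(2T)/T}$ on some problem with one link.
\end{theorem}

\section{Conclusion}

Since $\mathcal E(0)\le1$, Theorems \ref{th:upper} and \ref{th:lower} show that the minimax error of pricing from $T$ reactions, over all networks with routes of length at most $\ell$, equals $\min\{1,\sqrt{\ln(2\ell)/T}\}$ up to absolute constants. The numbers of users and links play no role. Two reactions per drawn user suffice for this order, more do not improve it, and one does not suffice. For one-point methods our upper and lower bounds differ by a factor of order at most $\ln(2T)$, and we have not determined the exact order in that case. The numerical constants in the proofs are large, and we made no attempt to optimize them.

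\end{document}
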